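# WORST-CASE UNIFORM RATES OF LOCAL POLYNOMIAL M-SMOOTHERS

Claude

*Autonomous unpublished manuscript*

> We bound the uniform error of local polynomial M-smoothers of a Hölder regression function on the unit cube. The score is monotone and has bounded conditional moments of some order $k>1$. Its conditional mean must leave zero at least linearly, but no matching upper bound is required. The design is either stochastic, with density bounded above and below, or fixed on an interval, with spacings $O(1/n)$. Each of the three terms in the bound is attained by suitable scores and models. The bias term can exceed the approximation error by a power of the bandwidth, and we determine this power. For instance, with heteroscedastic Gaussian errors of variance at most one and smoothness two in the plane, the best worst-case rate of the local linear median with nonrandom bandwidth $h\to0$ is $(\log n/n)^{2/7}$, not $(\log n/n)^{1/3}$. A modified fit removes the extra bias.

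*Key words and phrases.* M-smoother, local polynomial, conditional median, heavy tails, uniform rate.

## 1. Introduction

We observe independent pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ with $X_i\in I=[0,1]^d$ and real $Y_i$. The design is *stochastic* if the pairs are identically distributed. It is *fixed* if $d=1$ and the $X_i=x_i$ are given numbers, separated by points $0=s_0\le x_1\le s_1\le\dots\le x_n\le s_n=1$. Write $E_x$ for expectation under the law of the response at $x$. A nondecreasing score $\psi$ defines the regression function $m$ through

$$\Psi_x(0)=0,\qquad\text{where}\quad \Psi_x(s)=E_x\psi(Y-m(x)+s).\tag{1.1}$$

Let $\rho(u)=\int_0^u\psi$, and let $\Pi$ be the space of polynomials of total degree at most $\ell$. For a nonrandom bandwidth $h=h_n\to0$ put $U_i=(X_i-x)/h$. We study $m_n(x)=\hat p_x(0)$, where $\hat p_x$ minimizes

$$\sum_{i=1}^n\alpha_i(x)\,\rho\big(Y_i-p(U_i)\big),\qquad p\in\Pi.\tag{1.2}$$

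In the stochastic design $\alpha_i(x)=(nh^d)^{-1}K(U_i)$ for a kernel $K$. In the fixed design we use the weights $\alpha_i(x)=h^{-1}\int_{s_{i-1}}^{s_i}K((t-x)/h)\,dt$ of Gasser and Müller (1979). The question is for which $r=r_n\to0$

$$\|m_n-m\|_\infty=\sup_{x\in I}|m_n(x)-m(x)|=O_p(r_n).\tag{UC}$$

Härdle and Luckhaus (1984) gave sufficient conditions for $d=1$, $\ell=0$. Apart from a moment bound, they need only $|\Psi_x(s)|\ge c_0|s|$ near zero, so the error law may vary irregularly with $x$. We keep this hypothesis and find the worst-case rate for every $d$ and $\ell$.

Suppose that $m$ has Hölder smoothness $\beta\le\ell+1$, that the score has $k>1$ moments, and that $|\Psi_x(s)|\le C_0|s|^\gamma$ near zero for some $\gamma\in[0,1]$. The last condition is automatic for $\gamma=0$. Under the kernel and design conditions of Section 2 we prove (UC) with

$$r_n=h^{\kappa\beta}+w_n,\qquad w_n=\Big(\frac{\log(1/h)}{nh^d}\Big)^{1/2}+\frac{n^{1/k}}{nh^d},\tag{1.3}$$

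where

$$\frac1\kappa=1+\frac{\lambda(1-\gamma)}{1+\ell+\ell\gamma},\qquad \lambda=\begin{cases}(\ell-\beta)_+,&d=1,\\ \ell,&d\ge2.\end{cases}\tag{1.4}$$

We also prove that none of the three terms can be reduced under these hypotheses.

**EXAMPLE 1.** Let $\ell=0$ and $d=1$, so that $\kappa=1$. For a score with $k\ge2$ moments, Härdle and Luckhaus require $nh^{1+2/(k-1)}r^{2+2/(k-1)}\to\infty$, or $nh^{1+2/(k-1)}r^2\to\infty$ when $\gamma=1$. Either condition implies $w_n=o(r)$. For Lipschitz $m$ and $k=3$ their rates are slower than $n^{-1/5}$ and $n^{-1/4}$ respectively, whereas (1.3) gives $(\log n/n)^{1/3}$ in both cases. Their requirement that $nh^2/\log n$ stay away from zero is not needed. Their result for bounded scores is the case $k=\infty$.

**EXAMPLE 2.** If $\psi$ is Lipschitz, as it is for the mean, for expectiles and for Huber's score, then $\gamma=\kappa=1$. The optimal rate $(\log n/n)^{\beta/(2\beta+d)}$ of Stone (1982) follows when $k\ge2+d/\beta$. This part of the picture is familiar. Uniform rates for kernel estimators were obtained by Mack and Silverman (1982), Härdle, Janssen and Serfling (1988) and Einmahl and Mason (2005). Chen and Christensen (2015) reached the threshold $2+d/\beta$ for least squares splines and wavelets.

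**EXAMPLE 3.** Take $\psi(u)=\operatorname{sign}u$. Stone (1982, Question 4) asked whether his rates can be achieved for the conditional median. Positive results are due to Truong (1989) and Chaudhuri (1991); see Tsybakov (1986) for pointwise rates of robust local fits. The uniform results closest to ours are those of Kong, Linton and Xia (2010), Guerre and Sabbah (2012) and, for partitioning estimators, Cattaneo, Feng and Shigida (2024). These three papers assume more than two moments of the score and a smooth $\Psi_x$, which is the setting $\gamma=1$. There they also obtain Bahadur representations, which we do not.

Suppose instead that the conditional density is only bounded from below in a fixed neighbourhood of the median. Then $\gamma=0$, and the answer depends on the dimension. For $d=1$ and $\ell\le\beta\le\ell+1$, Stone's rate survives. For $d\ge2$ we have
$$\kappa=\frac{\ell+1}{2\ell+1},$$
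and for $\ell\ge1$ no bandwidth gives Stone's rate in the worst case. Guerre and Sabbah showed that an unnecessarily high degree does no harm under their assumptions. Here it does, even for $d=1$: the best rate of the local quadratic median for Lipschitz $m$ is $(\log n/n)^{3/10}$.

**EXAMPLE 4.** For the loss $|u|^\alpha$, $1\le\alpha\le2$, we have $\gamma=\alpha-1$. If $d\ge2$, then $\kappa=(1+\alpha\ell)/(1+2\ell)$. For $\ell\ge1$, least squares is thus the only member of this family with no loss in the worst case.

Theorems 1 and 2 give (1.3) in the two designs, and Theorem 3 gives the lower bounds. Theorem 4 describes a modified estimator with bias $O(h^\beta)$ in every dimension. It attains Stone's uniform rate for the median under the one-sided density condition of Example 3.

## 2. Results

On $\mathbb R^d$, $|\cdot|$ is the maximum norm. The first six assumptions are numbered as in Härdle and Luckhaus (1984). Conditions involving $x$ are required for all $x\in I$.

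**(A1)** $K$ is nonnegative and Lipschitz, vanishes outside $[-A,A]^d$, and does not vanish identically on any open orthant.

**(A2)** $\psi:\mathbb R\to\mathbb R$ is nondecreasing and $\Psi_x(0)=0$.

**(A3)** There are $c_0,c_1>0$ with $|\Psi_x(s)|\ge c_0|s|$ for $|s|\le c_1$.

**(A4,k)** For $1<k<\infty$: $\sup_xE_x|\psi(Y-m(x)\pm c_1)|^k<\infty$. For $k=\infty$: $\psi$ is bounded, and we read $n^{1/k}=1$.

**(A5)** $X$ has a density with $0<a\le f_X\le b<\infty$ on $I$.

**(A6,γ)** $|\Psi_x(s)|\le C_0|s|^\gamma$ for $0<|s|\le c_1$, where $0\le\gamma\le1$.

**(A7)** $m\in\mathcal H(\beta,H)$ with $0<\beta\le\ell+1$. That is, the derivatives of $m$ of orders up to $j_0=\lceil\beta\rceil-1$ are bounded by $H$, and those of order $j_0$ are $(\beta-j_0)$-Hölder with constant $H$.

Condition (A6,0) follows from (A4,k), and (A6,1) is the optional condition of Härdle and Luckhaus. The score may jump and the errors need not have a density.

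By (A2) and (A3), $\psi$ takes both signs. Hence $\rho(u)\to\infty$ as $|u|\to\infty$, and (1.2) has a minimizer. Our upper bounds hold for all minimizers simultaneously. For the lower bounds, ties may be broken by any measurable rule that uses only the observations in the window $|X_i-x|\le Ah$. Probabilities are outer probabilities where necessary.

**THEOREM 1.** *Let the design be stochastic and assume* (A1)–(A7). *If $r_n$ in* (1.3) *tends to zero, then* (UC) *holds, uniformly over all models that satisfy the assumptions with the same constants.*

*For $\ell=0$ one may omit* (A7) *and replace $h^{\kappa\beta}$ by $\omega_m(h)=\sup_{|x-x'|\le h}|m(x)-m(x')|$.*

**THEOREM 2.** *Theorem 1 remains true for the fixed design if* (A5) *is replaced by $\max_i(s_i-s_{i-1})\le b/n$.*

For the converse, let $\mathcal M$ be the class of models
$$Y=m(X)+\sigma(X)Z,\qquad m\in\mathcal H(\beta,1),\quad 0<\sigma\le1,$$
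where $X$ is uniform on $I$, $Z$ is standard normal and independent of $X$, and $\sigma$ is measurable.

**THEOREM 3.** *Assume* (A1), *$0<\beta\le\ell+1$ and $h\to0$.*

(a) *Let $\psi(u)=|u|^\gamma\operatorname{sign}u$, $0\le\gamma\le1$. Then* (A2)–(A7) *hold uniformly on $\mathcal M$ for every finite $k$, and also for $k=\infty$ if $\gamma=0$. There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \sup_{\mathcal M}P\Big\{\|m_n-m\|_\infty\ge c\min\Big(1,\ h^{\kappa\beta}+\Big(\frac{\log(1/h)}{nh^d}\Big)^{1/2}\Big)\Big\}\ge\frac12 .$$

(b) *Let $\psi(u)=u$, $1<k<\infty$ and $nh^d\to\infty$. There are $c>0$ and a sequence of models satisfying* (A2)–(A7), *with $\gamma=1$ and fixed constants, for which*
$$\liminf_{n\to\infty}P\big\{\|m_n-m\|_\infty\ge c\,n^{1/k}/(nh^d)\big\}\ge\tfrac13 .$$

**COROLLARY.** *In the setting of Theorem* 3(a), *the best rate in* (UC) *that holds uniformly on $\mathcal M$ for some bandwidth sequence is*
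$$(\log n/n)^{\kappa\beta/(2\kappa\beta+d)}.$$
*For $\gamma<1$ this is Stone's rate if and only if either $\ell=0$, or $d=1$ and $\ell\le\beta$.*

**REMARK.** The unfavourable models depend on $n$. When $\kappa<1$ they have very small noise on a thin set. If $\sigma$ is bounded away from zero, then (A6,1) holds and there is no extra bias. A misspecified median regression acts like least squares weighted by the error density (Angrist, Chernozhukov and Fernández-Val, 2006). Theorem 3 measures how far very unequal weights can tilt a local fit.

The extra bias can be avoided. Let $\ell\ge1$. Partition $I$ into cubes of side $1/\lceil1/h\rceil$, and each of these into $(4d\ell^2)^d$ congruent subcubes. For a subcube $Q$ and $p\in\Pi$, let $\theta_Q(p)$ be any minimizer of
$$\theta\mapsto\sum_{X_i\in Q}\rho\big(Y_i-p(X_i)-\theta\big).$$
On each cube, let $\tilde m_n$ be a polynomial in $\Pi$ that minimizes, to within $1/n$, the maximum of $|\theta_Q(p)|$ over the subcubes. Fitting by group medians of residuals goes back to Brown and Mood (1951); compare the median interpolation of Donoho and Yu (2000).

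**THEOREM 4.** *Let the design be stochastic and assume* (A2)–(A5) *and* (A7). *If $r_n=h^\beta+w_n\to0$, then $\tilde m_n$ satisfies* (UC), *uniformly as in Theorem 1. In particular, with $h=(\log n/n)^{1/(2\beta+d)}$ it attains Stone's rate whenever $k\ge2+d/\beta$.*

## 3. Proofs

Without (A6,1) the estimating equation cannot be linearized. We test it instead against a polynomial that has nearly the same sign as the error of the local fit. Monotonicity controls every observation at which the signs agree. The other observations lie in a thin sublevel set of the polynomial, whose size determines $\kappa$. On the line, Helly's theorem supplies a better test polynomial than is available in higher dimensions. Three auxiliary lemmas are proved in the Appendix.

Put $N=nh^d$, $L=\log(1/h)$ and $\varepsilon_i=Y_i-m(X_i)$. For $p\in\Pi$, let $\|p\|$ be the sum of the absolute values of its coefficients. The letters $c,C$ denote positive constants depending only on $d,\ell,K$ and the constants in the assumptions. Throughout, $n$ is large.

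Let $v_i=1/n$ in the stochastic design and $v_i=s_i-s_{i-1}$ in the fixed design, and write
$$\alpha_i(x)=h^{-d}v_iK_i(x),\qquad \mu(B)=\sum_iv_iP(X_i\in B),\qquad V_i=\max_\pm|\psi(\varepsilon_i\pm c_1)|.$$
By monotonicity, $|\psi(\varepsilon_i+s)|\le V_i$ for $|s|\le c_1$.

Suppose $w_n\le r\to0$. Fix $M\ge1$, on which $c$ and $C$ will not depend, and set
$$\Omega_n=\{\max_iV_i\le MNr\}.$$
For finite $k$, Markov's inequality gives $P(\Omega_n^c)\le CM^{-k}$. For $k=\infty$, $\Omega_n^c$ is eventually empty, since $Nr\to\infty$.

Call $S=h^{-d}\sum_iv_i\xi_i$ a *local sum* if each $\xi_i$ is a function of $(X_i,\varepsilon_i)$ and $|\xi_i|\le V_i1\{X_i\in B\}$, where $B$ is a nonrandom cube of side $(2A+4)h$. By Lemma 1, every local sum satisfies
$$P\big(\Omega_n\cap\{|S-ES|>CyMr\}\big)\le2h^y,\qquad y\ge1.\tag{3.1}$$

**PROOF OF THEOREM 1.** Here $K_i(x)=K(U_i)$ and $a|B|\le\mu(B)\le b|B|$ for $B\subset I$. Define
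$$\tau=r^{(1-\gamma)/(1+\ell+\ell\gamma)},\qquad\text{so that}\qquad r\tau^\lambda=r^{1/\kappa},\quad \tau^{\ell+1}(r\tau^\ell)^\gamma=r.\tag{3.2}$$

*Step 1: the approximation error.* For $x\in I$ let $W=\{u:|u|\le A+1,\ x+hu\in I\}$. This set contains every $U_i$ with $\alpha_i(x)\neq0$. Let $p_x^*$ be the Taylor polynomial of degree $j_0$ of $u\mapsto m(x+hu)$ at zero, and put $e(u)=m(x+hu)-p_x^*(u)$. Since $h^\beta\le r^{1/\kappa}=r\tau^\lambda$, Lemma 2 gives $e=e_1+e_2$ on $W$ with
$$\max_{j\le\ell}\sup_W|e_1^{(j)}|\le Cr,\qquad \sup_W|e_2|\le\Delta:=Cr\tau^\ell,\tag{3.3}$$
and $e_1=0$ if $d\ge2$ or $\ell=0$. For the version with $\omega_m$, take $p_x^*=m(x)$ and $e_1=0$. Then (3.3) follows from $\omega_m((A+1)h)\le C\omega_m(h)$.

*Step 2: three estimates.* We show that (3.4)–(3.6) below hold on $\Omega_n$, outside an event of probability $O(h)$. The first is
$$\Big|\sum_i\alpha_i(x)q(U_i)\psi(\varepsilon_i)\Big|\le CMr\qquad\text{for all }x\in I,\ \|q\|=1.\tag{3.4}$$
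It suffices to treat a monomial $q$. Denote the sum by $S(x)$; it has mean zero. The factor $K_i(x)q(U_i)$ is bounded, is $C/h$-Lipschitz in $x$, and vanishes for $|X_i-x|>(A+1)h$.

Let $x^{(j)}$ be the point nearest to $x$ in a $2^{-j}h$-net of $I$ consisting of a regular grid with at most $C2^{jd}h^{-d}$ points. Then
$$S(x)=S(x^{(0)})+\sum_{j\ge1}\big(S(x^{(j)})-S(x^{(j-1)})\big).$$
The term of level $j\ge0$ is $C2^{-j}$ times one of at most $C2^{jd}h^{-d}$ centred local sums. Apply (3.1) with $y=d+1+j$. The exceptional probabilities add up to at most $C\sum_j2^{jd}h^{1+j}=O(h)$, and the bounds add up to $CMr$. This proves (3.4).

Next, partition $I$ into congruent cubes $Q$ of side between $\eta h/2$ and $\eta h$. If the constant $\eta$ is small enough, the following holds:

(∗) For each $x\in I$ and $\|q\|=1$ there is a $Q$ such that, on $(Q-x)/h$, we have $K\ge c$ and $|q|\ge c$, and $q$ has constant sign.

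Indeed, by (A1) each orthant contains a fixed cube on which $K\ge c$, and one of these cubes lies in $W$. On that cube $\max|q|\ge c$ by equivalence of norms, and $q$ is $C$-Lipschitz. This gives (∗).

Let $s=C_2Mr$, with $C_2$ to be chosen. By (A2) and (A3),
$$E\big(|\psi(\varepsilon_i\pm s)-\psi(\varepsilon_i)|\ \big|\ X_i\big)=|\Psi_{X_i}(\pm s)|\ge c_0s.$$
So (3.1) with $y=d+1$ gives, for all $Q$ and both signs,
$$h^{-d}\sum_{X_i\in Q}v_i\,|\psi(\varepsilon_i\pm s)-\psi(\varepsilon_i)|\ge cs-CMr,\tag{3.5}$$
with $c,C$ independent of $C_2$.

Finally, let $\ell\ge1$ and $G_i=\psi(\varepsilon_i+3\Delta)-\psi(\varepsilon_i-3\Delta)\geq 0$. We claim that
$$\tau^\ell\sum_i\alpha_i(x)\,G_i\,1\{|q(U_i)|\le\tau^\ell\}\le CMr\qquad\text{for all }x\in I,\ \|q\|=1.\tag{3.6}$$
Choose an $h\tau^\ell$-net of $I$ and a $\tau^\ell$-net of $\{\|q\|=1\}$. If $(x',q')$ is the pair of net points nearest to $(x,q)$, every $X_i$ contributing to (3.6) lies in
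$$B'=\{t\in I:\ |t-x'|\le(A+2)h,\ \ |q'((t-x')/h)|\le C\tau^\ell\}.$$
With $y=(d+1)\tau^{-\ell}$, there are at most $Ch^{-d}y^{C}$ such sets.

The inequality of Brudnyi and Ganzburg (1973) states that, for a convex body $B\subset\mathbb R^d$, a measurable $E\subset B$ and $q\in\Pi$,
$$\sup_B|q|\le(4d|B|/|E|)^\ell\sup_E|q|.$$
It yields $|B'|\le C\tau h^d$, and hence $\mu(B')\le C\tau h^d$. By (A6,γ), the sum $h^{-d}\sum_{X_i\in B'}v_iG_i$ has mean at most $C\tau\Delta^\gamma$. By (3.1), none of these sums exceeds its mean by more than $CyMr$, except with probability $Cy^Ch^{y-d}$. This is $O(h)$ uniformly in $y\ge d+1$. Multiplying by $\tau^\ell$ and using (3.2) gives (3.6).

*Step 3: the test polynomial.* Assume (3.4)–(3.6). Let $\hat p_x$ be any minimizer and put $p=\hat p_x-p_x^*$. Suppose that $\|p\|\ge C_3Mr$, where $C_3$ is large and is chosen after $C_2$. Put
$$g=p-e_1,\qquad f=g-e_2,$$
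so that the residuals are $\varepsilon_i-f(U_i)$.

There is $\pi\in\Pi$ with $\|\pi\|\ge c\|p\|$ such that $\pi(u)$ lies between $0$ and $g(u)$ for every $u\in W$. If $e_1=0$, take $\pi=p$. Otherwise $d=1$ and $\ell\ge1$, and Lemma 3 applies by (3.3). Let $q=\pi/\|\pi\|$.

The derivative of (1.2) at $\hat p_x$ in the direction $-q$ is nonnegative. Therefore
$$0\le\sum_i\alpha_i(x)q(U_i)\psi(\varepsilon_i)+\sum_i\alpha_i(x)q(U_i)D_i,\tag{3.7}$$
where $D_i+\psi(\varepsilon_i)$ is a one-sided limit of $\psi$ at $\varepsilon_i-f(U_i)$. We bound the terms of the second sum as follows.

(i) If $|g(U_i)|>\Delta$, then $f(U_i)$ is nonzero and has the sign of $g(U_i)$. By monotonicity, $q(U_i)D_i\le0$.

(ii) If $X_i$ lies in the cube $Q$ of (∗), then $|g(U_i)|\ge|\pi(U_i)|\ge c\|p\|>s+\Delta$. This is a subcase of (i) with $|f(U_i)|>s$. Hence
$$q(U_i)D_i\le-c\,|\psi(\varepsilon_i\mp s)-\psi(\varepsilon_i)|,$$
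with the same choice of sign throughout $Q$.

(iii) If $|g(U_i)|\le\Delta$, then $|q(U_i)|\le\Delta/\|\pi\|\le\tau^\ell$. Also $|f(U_i)|\le2\Delta$, so $|D_i|\le G_i$. This case does not occur for $\ell=0$, since $g=p$ is then a constant of modulus greater than $\Delta$.

Inserting (3.4)–(3.6) into (3.7) gives $0\le CMr-cC_2Mr$, which is false for large $C_2$. Thus
$$|m_n(x)-m(x)|\le\|\hat p_x-p_x^*\|<C_3Mr\qquad\text{for all }x\in I,$$
except with probability $P(\Omega_n^c)+O(h)$. Let $n\to\infty$ and then $M\to\infty$. □

**PROOF OF THEOREM 2.** Observations with $v_i=0$ may be discarded. For the others, $K_i(x)$ is the average of $K((t-x)/h)$ over $t\in[s_{i-1},s_i]$. It is bounded, is $C/h$-Lipschitz in $x$, and vanishes for $|x_i-x|>(A+1)h$. It differs from $K(U_i)$ by at most $C/N\to0$, so $K_i(x)\ge c$ on the cube of (∗).

For each interval $B\subset I$, $\mu(B)$ differs from $|B|$ by at most $2b/n$. Intervals with length of order $h$ therefore have $\mu$-measure of order $h$. Each set $B'$ is a union of at most $C$ intervals, so
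$$\mu(B')\le C\tau h+C/n\le C\tau h,$$
because $\tau\ge r\ge1/N$. The preceding proof and Lemma 1 use no other property of the design except $nv_i\le b$. □

**PROOF OF THEOREM 3.** (a) Condition (A2) holds by symmetry, and (A4,k), (A5) and (A7) are clear. Condition (A6,γ) follows from $|\psi(u+s)-\psi(u)|\le2|s|^\gamma$. For (A3), let $0<s\le1$. If $\gamma=0$, then $\Psi_x(s)=P(|\sigma(x)Z|<s)\ge cs$. If $\gamma>0$, then $\psi(\sigma Z+s)-\psi(\sigma Z)\ge\gamma2^{\gamma-1}s$ on $\{|Z|\le1\}$. Negative $s$ is symmetric.

We prove the lower bound $c\min(1,(L/N)^{1/2})$ for all bandwidths, and the lower bound $ch^{\kappa\beta}$ when $Nh^{2\kappa\beta}\to\infty$. This suffices, since we may split the sequence according to whether $h^{\kappa\beta}\le(L/N)^{1/2}$.

*The stochastic term.* Choose $J\ge ch^{-d}$ points of $I$ with disjoint windows. For every design, at least $J/2$ of these windows contain at most $2n/J\le CN$ observations. Let $r=c\min(1,(L/N)^{1/2})$, and compare the models $m\equiv0$ and $m\equiv2r$, with $\sigma\equiv1$.

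Condition on the design. For the data in such a window, the Kullback–Leibler divergence between the two models is at most $CNr^2\le L/2$, if $c$ is small. We use the Bretagnolle–Huber inequality
$$P_0(E)+P_1(E^c)\ge\tfrac12\exp(-\mathrm{KL}(P_0,P_1))$$
(Tsybakov, 2009, Lemma 2.6). It shows that the two probabilities of an error of at least $r$ at the centre of the window add up to at least $h^{1/2}/2$. Under one of the two models, the sum of these probabilities over the windows is therefore at least $Jh^{1/2}/8$.

The windows are conditionally independent. Under that model, $\|m_n-m\|_\infty\ge r$ thus has conditional probability at least $1-\exp(-Jh^{1/2}/8)\to1$. Adding the probabilities for the two models and integrating over the design proves the bound.

*The bias term when $\kappa<1$.* Here $\ell\ge1$, $\lambda>0$ and $\gamma<1$. Put $r=h^{\kappa\beta}$ and define $\tau$ by (3.2). Then $\tau\to0$, $r\tau^\lambda=h^\beta$ and $N\tau\ge Nr^2\to\infty$. We shall fix small constants $\zeta,\eta,\vartheta\in(0,1)$, in this order; $c$ and $C$ do not depend on them. Let
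$$r_0=\vartheta r,\qquad\Delta=r_0\tau^\ell.$$

We estimate at the centre $x_0$ of $I$ and use the coordinate $u=(x-x_0)/h$. Choose $z$ with $z_1\neq0$, and $\delta\in(0,1)$, such that $K\ge\delta$ on $z+[-\delta,\delta]^d$. Put
$$t=t(u)=\big((u_1-z_1)/\tau,\ u_2-z_2,\dots,u_d-z_d\big),\qquad p_0(u)=\Delta t_1^\ell=r_0(u_1-z_1)^\ell .$$
We shall force the fit to be close to $p_0$, although $m$ is much smaller than $p_0$. Below, $\chi$ is a fixed smooth function with compact support.

If $d=1$, take $\chi=1$ on $[-1,1]$ and set
$$m=\Delta\,t_1^\ell\chi(t_1),\qquad\Sigma=[-1,1].$$
In this case $\Delta=\vartheta(h\tau)^\beta$. If $d\ge2$, take $\chi=1$ on $[-A,A]^d$ and set
$$m=\Delta\,t_2^{\ell+1}\chi(u),\qquad\Sigma=\{t:\ t_2,\dots,t_d\in[0,\delta],\ \ |t_1-t_2^{(\ell+1)/\ell}|\le\eta\}.$$
In this case $\Delta=\vartheta h^\beta$.

In both cases $m\in\mathcal H(\beta,1)$ for small $\vartheta$, and $|m|\le C\Delta$. Moreover, for small $\eta$,
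$$|m-p_0|\le C\eta\Delta\ \text{ when }t\in\Sigma,\qquad\int_\Sigma q(t)^2\,dt\ge c|\Sigma|\ \text{ when }\|q\|=1.\tag{3.8}$$
Only the second inequality for $d\ge2$ needs comment. As $\eta\to0$, the average of $q^2$ over $\Sigma$ converges, uniformly in $q$, to the average of $q(t_2^{(\ell+1)/\ell},t_2,\dots,t_d)^2$ over $[0,\delta]^{d-1}$. This quadratic form is positive definite because the exponents $i(\ell+1)/\ell+j$, $i+j\le\ell$, are distinct. Indeed, two of them could coincide only if their values of $i$ differed by $\ell$, and then their values of $j$ would differ by $\ell+1$.

Let $\sigma=\Delta/n$ where $t\in\Sigma$, and $\sigma=1$ elsewhere. Up to a constant factor, the criterion at $x_0$ is
$$F(p)=N^{-1}\sum_iK(U_i)|Y_i-p(U_i)|^{1+\gamma}.$$
Consider the polynomials
$$p(u)=p_0(u)+\zeta\Delta\,q(t(u)),\qquad\|q\|=1.\tag{3.9}$$
They form the boundary of a convex neighbourhood of $p_0$ in $\Pi$, and $\|p-p_0\|\le C\zeta r_0$. Fix $\zeta$ so that $|p(0)|\ge r_0|z_1|^\ell/2$ throughout this neighbourhood. We split $F(p)-F(p_0)$ into two parts.

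First consider the observations with $t(U_i)\in\Sigma$. They have $K(U_i)\ge\delta$. With probability tending to one, they all satisfy $|Y_i-p_0(U_i)|\le C\eta\Delta$. On bounded sets, $y\mapsto|y|^{1+\gamma}$ is Lipschitz and is at least $cy^2$. So each of these observations contributes at least
$$N^{-1}\Delta^{1+\gamma}\big(c\zeta^2q(t(U_i))^2-C\eta\big).$$
Since $N\tau\to\infty$, Chebyshev's inequality gives, for each multi-index $\nu$,
$$(N\tau)^{-1}\sum_{t(U_i)\in\Sigma}t(U_i)^\nu\to\int_\Sigma t^\nu\,dt\quad\text{in probability}.$$
By (3.8), the total contribution is at least
$$\tau\Delta^{1+\gamma}\big(|\Sigma|(c\zeta^2-C\eta)-o_p(1)\big),$$
uniformly in $q$. Fix $\eta$ small. With probability tending to one, the contribution then exceeds
$$c_2\tau\Delta^{1+\gamma}=c_2\vartheta^{\gamma-1}r_0^2,$$
where $c_2>0$ does not depend on $\vartheta$.

By convexity, the other observations contribute at least
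$$-(1+\gamma)N^{-1}\sum_{t(U_i)\notin\Sigma}K(U_i)\,(p-p_0)(U_i)\,\psi\big(Z_i+m(X_i)-p_0(U_i)\big).$$
Expand $p-p_0$ in monomials; its coefficients are at most $Cr_0$ in modulus. In the window $|m-p_0|\le Cr_0$, and $s\mapsto E\psi(Z+s)$ is smooth and vanishes at zero. The normalized sum belonging to each monomial therefore has mean at most $Cr_0$ in modulus, and variance at most $C/N=o(r_0^2)$. This part is thus at least $-Cr_0^2$ for all $q$, with probability tending to one.

Since $\gamma<1$, we can fix $\vartheta$ with $c_2\vartheta^{\gamma-1}>C$. With probability tending to one, $F(p)>F(p_0)$ then holds for all $p$ in (3.9). By convexity every minimizer lies inside the neighbourhood. Hence $|m_n(x_0)|\ge r_0|z_1|^\ell/2$, whereas $|m(x_0)|\le C\Delta=o(r_0)$.

*The bias term when $\kappa=1$.* Keep $x_0$, $u$ and $F$, and note that $N\to\infty$. Let $\chi$ be smooth and supported in $[-1,1]^d$, with $0\le\chi\le1=\chi(0)$. Take $\Delta=\vartheta h^\beta$, $m=\Delta\chi(u/\eta)$ and $\sigma\equiv\Delta/n$. With probability tending to one, $\max_i|Y_i|\le2\Delta$. As above, uniformly in $\|q\|=1$,
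$$\frac{F(\Delta q/2)-F(0)}{\Delta^{1+\gamma}}\ge N^{-1}\sum_iK(U_i)\Big(cq(U_i)^2-C\frac{|Y_i|}{\Delta}\Big)\ge c-C\eta-o_p(1).$$
Fix $\eta$ so that $c-C\eta>0$, and then $\vartheta$ so that $m\in\mathcal H(\beta,1)$. With probability tending to one, $|m_n(x_0)|\le\Delta/2$, whereas $m(x_0)=\Delta$. This completes (a).

(b) Let $X$ be uniform and $m=0$. Independently of $X$, let $Y=\pm n^{1/k}$ with probability $1/(2n)$ each, and $Y=0$ otherwise. Then $E|Y|^k=1$ and $\Psi_x(s)=s$. With probability tending to $\exp(-1)>1/3$, exactly one response $Y_i$ is nonzero. This event and the index $i$ are independent of the design.

Let $\mathbf u$ be the vector of monomials of degree at most $\ell$, beginning with $1$, and let $\Gamma=\int K\mathbf u\mathbf u^{\mathsf T}du$. The first coordinate $K^*(u)$ of $K(u)\Gamma^{-1}\mathbf u$ integrates to one, so $K^*(z)\neq0$ for some $z$. Put $x=X_i-hz$. With probability tending to one, $x$ and its window lie in $I$. The weighted empirical Gram matrix at $x$ tends to $\Gamma$ in probability, since $N\to\infty$. Hence $m_n(x)=(K^*(z)+o_p(1))Y_i/N$. □

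**PROOF OF THE COROLLARY.** Let $h_*=(\log n/n)^{1/(2\kappa\beta+d)}$. Theorem 1 with $h=h_*$ and $k\ge2+d/(\kappa\beta)$ gives the rate $h_*^{\kappa\beta}$. Conversely, $h^{\kappa\beta}\ge h_*^{\kappa\beta}$ if $h\ge h_*$, and $(L/N)^{1/2}\ge ch_*^{\kappa\beta}$ if $h\le h_*$. So Theorem 3(a) excludes any faster rate. For $\gamma<1$, we have $\kappa=1$ exactly when $\lambda=0$. □

**PROOF OF THEOREM 4.** Let $s=C_2Mr$ with $C_2$ large. By (A3), (A5) and (3.1), except with probability $P(\Omega_n^c)+O(h)$, every subcube satisfies
$$\sum_{X_i\in Q}\psi(\varepsilon_i-s)<0<\sum_{X_i\in Q}\psi(\varepsilon_i+s).$$
Monotonicity then gives, for all $p\in\Pi$,
$$\inf_Q(m-p)-s\le\theta_Q(p)\le\sup_Q(m-p)+s.\tag{3.10}$$

Fix a cube $B$ of the coarse partition, with side $h'\le h$. Let $p^*$ be a Taylor polynomial of $m$ with $\sup_B|m-p^*|\le\delta:=Ch^\beta$. By (3.10), $\max_Q|\theta_Q(p^*)|\le\delta+s$.

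Put $R=\sup_B|\tilde m_n-p^*|$. By Markov's polynomial inequality, each first partial derivative of $\tilde m_n-p^*$ is bounded on $B$ by $2\ell^2R/h'$. The oscillation on a subcube is therefore at most $R/2$. On some subcube $Q$, the difference thus has constant sign and modulus at least $R/2$. By (3.10) and the definition of $\tilde m_n$,
$$R/2-\delta-s\le|\theta_Q(\tilde m_n)|\le\delta+s+1/n.$$
Hence $R\le CMr$ on every cube, which proves (UC). For the stated bandwidth, $w_n=O(h^\beta)$ when $k\ge2+d/\beta$. □

## APPENDIX

The first lemma is a truncation bound of the kind introduced by Fuk and Nagaev (1971).

**LEMMA 1.** *Assume* (A2), (A4,k), *$h\to0$ and $w_n\le r\to0$. Suppose that $nv_i\le b$, and that $\mu(B)\le Ch^d$ for cubes of side $(2A+4)h$. Then* (3.1) *holds for all large $n$.*

**PROOF.** Let $T=MNr$ and $\xi_i^*=(nv_i/b)\,\xi_i1\{V_i\le T\}$. Then $|\xi_i^*|\le T$, and $S=bN^{-1}\sum_i\xi_i^*$ on $\Omega_n$.

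Let $k$ be finite. Then $\sum_iE|\xi_i^*|^j\le CN$ for $1\le j\le k$, and $NT^{-k}\le N/n=h^d$. The truncation changes the mean of $S$ by at most $CT^{1-k}\le CT/N=CMr$.

For $|x|\le L/2$, considering $|x|\le1$ and $|x|>1$ separately,
$$\exp(x)-1-x\le|x|^{k\wedge2}+h^{-1/2}|x|^k .$$
Put $t=L/(2T)$. Then $Nt^k\le h^dL^k$ and $Nt^2\le L^2/(Nr^2)\le L$. By independence,
$$\log E\exp\Big(\pm t\sum_i(\xi_i^*-E\xi_i^*)\Big)\le CNt^{k\wedge2}+Ch^{-1/2}Nt^k\le CL.$$
For $k=\infty$ there is eventually no truncation. Also $|t\xi_i^*|\le1$, because $t\le r\to0$. The logarithm is then at most $CNt^2\le CL$.

In both cases Markov's inequality gives
$$P\Big(\Big|\sum_i(\xi_i^*-E\xi_i^*)\Big|>C'yT\Big)\le2\exp(CL-C'yL/2)\le2h^y$$
for all $y\ge1$, if $C'\ge2C+2$. □

The next lemma splits the Taylor remainder $e$ of Step 1.

**LEMMA 2.** *Assume* (A7) *and let $0<\tau\le1$. Then $e=e_1+e_2$ on $W$, where $e_1=0$ if $d\ge2$ or $\ell=0$, and otherwise $e_1\in C^\ell(W)$, with*
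$$\max_{j\le\ell}\sup_W|e_1^{(j)}|\le Ch^\beta\tau^{-\lambda},\qquad\sup_W|e_2|\le Ch^\beta\tau^{\ell-\lambda}.$$

**PROOF.** By Taylor's formula, $e$ and its derivatives up to order $j_0$ are bounded on $W$ by $Ch^\beta$. The same bound holds for the Hölder constants of the derivatives of order $j_0$. If $d\ge2$ or $\ell=0$, then $\lambda=\ell$, and we take $e_2=e$. If $d=1$ and $1\le\ell<\beta$, then $j_0=\ell$ and $\lambda=0$, and we take $e_1=e$.

There remains the case $d=1$, $\beta\le\ell$. Extend $e$ beyond the endpoints of $W$ by its Taylor polynomials of degree $j_0$ there. Let $\phi$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,j_0$. Put $e_1(u)=\int e(u-\tau t)\phi(t)\,dt$. On $W$ we then have $|e-e_1|\le Ch^\beta\tau^\beta$, and $|e_1^{(j)}|\le Ch^\beta$ for $j\le j_0$. For $j_0<j\le\ell$,
$$|e_1^{(j)}(u)|=\tau^{j_0-j}\Big|\int\big(e^{(j_0)}(u-\tau t)-e^{(j_0)}(u)\big)\phi^{(j-j_0)}(t)\,dt\Big|\le Ch^\beta\tau^{\beta-j}.$$
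Since $\lambda=\ell-\beta$, this proves the lemma. □

The last lemma is what distinguishes $d=1$. It rests on interpolation at arbitrary distinct nodes, which fails in higher dimensions (Mairhuber, 1956). The use of Helly's theorem in polynomial approximation follows Rademacher and Schoenberg (1950); see Wąsowicz (1996) for related separation theorems.

**LEMMA 3.** *Let $\ell\ge1$, and let $W\subset[-A-1,A+1]$ be a closed interval of length at least one. There are $c,C>0$, depending only on $A$ and $\ell$, with the following property. If $p\in\Pi$, $e_1\in C^\ell(W)$ and*
$$\|p\|>C\max_{j\le\ell}\sup_W|e_1^{(j)}|,$$
*then some $\pi\in\Pi$ with $\|\pi\|\ge c\|p\|$ lies between $0$ and $g=p-e_1$ at every point of $W$.*

**PROOF.** Choose $u_*\in W$ with $|p(u_*)|\ge c\|p\|$. Changing signs if necessary, assume $p(u_*)>0$. In the $\ell$-dimensional affine space $\{\pi\in\Pi:\pi(u_*)=p(u_*)/2\}$, consider the closed convex sets
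$$\mathcal C_u=\{\pi:\ \pi(u)\text{ lies between }0\text{ and }g(u)\},\qquad u\in W.$$

Let $u_0,\dots,u_\ell\in W$ be distinct, and let $\pi_0\in\Pi$ interpolate $g$ at these points. Then $p-\pi_0$ interpolates $e_1$. By Newton's formula and the mean value theorem for divided differences,
$$|p(u_*)-\pi_0(u_*)|\le\sum_{j=0}^\ell\frac{|W|^j}{j!}\sup_W|e_1^{(j)}|\le\frac{p(u_*)}2,$$
provided $C$ is large. So $\pi_0(u_*)\ge p(u_*)/2$. A multiple of $\pi_0$ by a factor in $(0,1]$ therefore belongs to $\mathcal C_{u_0}\cap\dots\cap\mathcal C_{u_\ell}$.

Thus any $\ell+1$ of the sets intersect, and by Helly's theorem every finite subfamily does. The intersection over $\ell+1$ distinct nodes is compact, so the whole family has a common point $\pi$. Finally, $\|\pi\|\ge c\,\pi(u_*)\ge c\|p\|$. □
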